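# Minimax Estimation of Vector AutoRegressions Observed by Moving Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a Vector AutoRegressive process are sampled independently with probability $p$, its transition matrix can be learned from $T$ time steps with error $1/(p\sqrt T)$, and no better. In the railway problem behind this result of Dalle and De Castro, however, the measurements come from trains, which travel through the network. Does motion change the price of missing data?

We prove that it does. Consider contractive dynamics with independent innovations on a known bounded-degree network with $D$ sites. Random-walk sensors of density $p$ achieve the error $\sqrt{\log D/(pT)}$, and no sampling policy with the same budget does better. The sample size is thus inflated by $1/p$ instead of $1/p^2$. A single sensor suffices, although it never sees two sites at once.

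The key is a rigidity theorem: the covariances between events that one sensor can connect determine all the others, with constants free of the dimension. We turn it into an estimator based on linear programming. We also show that maximum likelihood is nearly optimal when the sensors react to past readings through an unknown rule, provided that they keep exploring and cover the network evenly.

## 1 Introduction

Many networks are monitored by devices that move through them, such as trains or probe vehicles. Each device reads one site at a time, so almost every value is missing. But the recorded values lie along paths of the network, and these are also the paths along which disturbances spread. We ask how much this is worth.

### 1.1 Context of the Study

The state $X_t\in\mathbb R^D$ follows a Vector AutoRegressive (VAR) process,
$$X_t=\theta X_{t-1}+\mathcal N(0,\sigma^2I),\qquad Y_t=X_t+\mathcal N(0,\omega^2I),$$
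and only a fraction $p$ of the entries of $Y$ is recorded. For independent sampling, Dalle and De Castro [7] found that the optimal error scales as $(1+\omega^2/\sigma^2)/(p\sqrt T)$. Knowing the support of $\theta$ does not change this order (Proposition 5).

We instead let $m=pD$ sensors walk on the graph that supports $\theta$. For a fixed degree and stability margin, we show that the minimax error becomes
$$\|\widehat\theta-\theta\|_\infty\asymp\Big(1+\frac{\omega^2}{\sigma^2}\Big)\sqrt{\frac{\log D}{pT}}.\tag{1}$$
This is the error of a fully observed trajectory of length $pT$.

The Yule-Walker equation cannot give (1). It involves the covariances between distinct sites at equal times. These are sampled at frequency at most $p^2$, and never if there is one sensor. Our main task is to do without them.

We make three contributions:

1. a comparison inequality, which controls all covariances by those that a moving sensor can measure;
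2. a polynomial-time estimator attaining (1), with a matching lower bound over all adaptive policies;
3. a guarantee for maximum likelihood which does not require the sampling to be independent of the state.

### 1.2 Example of Application

In [7, Section 1.2], a site is a track section, $X_t$ is a hidden congestion, and a reading is the crossing time of a train. The sampling model analyzed there is independent across sections. A train, in contrast, reads adjacent sections at consecutive times. With one train per hundred sections, the factor $1/p^2$ equals $10^4$, whereas $1/p$ equals $10^2$.

Trains are also held or rerouted because of the delays already observed. Empirical covariances are then biased in general. Theorem 3 covers such feedback without a model of the dispatcher.

### 1.3 Related Works

Estimators for partially-observed VAR processes usually start from corrected covariances at lags zero and one. This includes the work of Rao et al. [13], Jalali and Willett [10], and Dalle and De Castro [7], and it parallels that of Loh and Wainwright [12] on regression. Ruwanpathirana, Tyagi and Wang [15] recently treated general convex constraints under independent sampling. For a known support of size $d$, their Frobenius bound is of order $\sqrt d/(p^2\sqrt T)$. Zhang, Cansever and Li [18] allocate sensors across several trajectories of a system with observed inputs. To our knowledge, the rate (1) is new, and so is identifiability from one moving sensor.

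The closest algebraic result is due to Ben-David and Rajaratnam [3]. On a finite directed acyclic graph, variances and edge covariances determine a Gaussian model, by a recursion starting at the roots. A stationary process has no roots, and the analogous statement is false for it (Example 1).

We borrow several ideas. Conditioning on common ancestors underlies the lattice models of Andersson and Perlman [1]. Theorem 1 has the form of Dobrushin's comparison inequality [8]. Our linear programs descend from the Dantzig selector [5] and its VAR version [9], and their midpoint rule is classical in optimal recovery. The likelihood analysis uses Rubin's ignorability [14], Doeblin's splitting of a transition kernel, and the Hellinger method [4, 17]. Bayesian lower bounds for adaptive sensing appear in [2].

### 1.4 Outline of the Paper

Section 2 defines the model and two estimators. Section 3 states and discusses the main theorems. Section 4 shows what fails without their assumptions, and Section 5 concludes. The proofs are in Appendices A to D, standard tools in Appendix E, and notation in Appendix F.

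## 2 The VAR Process with Moving Sensors and its Estimators

### 2.1 Model Definition

**The network** is a known directed graph $G$ on $[D]$, with loops allowed. All in-degrees and out-degrees lie between $1$ and $s$. Let
$$\mathcal C_h=\{(i,j):\text{ some walk of exactly }h\text{ steps goes from }j\text{ to }i\},$$
so that $\mathcal C_0$ is the diagonal. The projection $P_h$ sets to zero the entries of a matrix outside $\mathcal C_h$.

A *node* is a pair $(t,i)\in\mathbb Z\times[D]$. We call $(t,j)$ an *ancestor* of $(t+h,i)$ if $h\ge0$ and $(i,j)\in\mathcal C_h$. Two nodes are *comparable* if one is an ancestor of the other, that is, if a sensor moving on $G$ can visit both.

**The underlying state** is the stationary process
$$X_t=\theta X_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma)\text{ i.i.d.}$$
The matrix $\theta$ is supported on $\mathcal C_1$. The matrix $\Sigma$ is unknown and diagonal, with entries in a known interval $[\sigma_{\min}^2,\sigma_{\max}^2]\subset(0,\infty)$. The autocovariances are
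$$\Gamma_h=\operatorname{Cov}[X_{t+h},X_t]=\theta^h\Gamma_0,\qquad \Gamma_0=\sum_{n\ge0}\theta^n\Sigma\theta'^n\succeq\sigma_{\min}^2I.$$
We call the entries of $\Gamma_h$ on $\mathcal C_h$ the *causal covariances*. For nodes $u,v$, we also write $\Gamma(u,v)=\operatorname{Cov}[X_u,X_v]$.

Fix $\vartheta\in(0,1)$, and let $|\theta|$ be the entrywise absolute value of $\theta$. We consider four classes.

- $\Theta_\infty$: the absolute row sums satisfy $\|\theta\|_\infty\le\vartheta$.
- $\Theta_{\rm abs}$: we have $\big\||\theta|\big\|_2\le\vartheta$. For nonnegative matrices, this is the norm condition of [7].
- $\Theta_2$: we have $\|\theta\|_2\le\vartheta$, where $\vartheta<2^{-1/4}\approx0.84$.
- $\Theta_{\rm slow}$: we have $\|\theta\|_2\le\vartheta$, and sensors are three times faster than disturbances. Precisely, there is a fixed metric $d$ on $[D]$ such that $\theta_{ij}=0$ when $d(i,j)>1$, while $(i,j)\in\mathcal C_1$ when $d(i,j)\le3$.

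**The observation mechanism** reveals $Y_{t,i}=X_{t,i}+\eta_{t,i}$ when $\pi_{t,i}=1$, that is, when a sensor occupies site $i$ at time $t\in[T]$. The noise is i.i.d. $\mathcal N(0,\omega^2)$ and independent of $X$, with $\omega\ge0$ known.

Let $\mathcal H_t$ collect the positions and readings up to time $t$. A *policy* specifies the law of the positions at time $t$ given $\mathcal H_{t-1}$ and the whole process $(X,\eta)$. This law must be a function of $\mathcal H_{t-1}$ alone, and it does not involve $(\theta,\Sigma)$. We use three kinds of policy.

- A *timetable* is any $\pi$ that is independent of $(X,\eta)$.
- In *random-walk sampling*, $m=pD\le D$ sensors are independent Markov chains, started from the uniform law and independent of $(X,\eta)$. Their transition matrix $Q$ is doubly stochastic, with $Q(j,i)\ge\chi>0$ for every edge $j\to i$.
- In a *$\chi$-exploring policy*, the sensors move independently given the history, and each takes every outgoing edge with probability at least $\chi$. The probabilities may otherwise depend arbitrarily on all past readings.

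The relevant sample sizes are
$$N_h(i,j)=\sum_{t=1}^{T-h}\pi_{t+h,i}\pi_{t,j},\qquad N_{\le L}=\min_{0\le h\le L}\ \min_{(i,j)\in\mathcal C_h}N_h(i,j).$$
In particular, $N_{\le0}$ counts the visits to the least visited site. Finally, we set
$$\tau=\frac1{1-\vartheta},\qquad\kappa=\frac{\sigma_{\max}^2}{\sigma_{\min}^2},\qquad\gamma=\tau^2\sigma_{\max}^2+\omega^2,\qquad\nu=1+\frac{\omega^2}{\sigma_{\min}^2}.$$

### 2.2 Estimators for the Transition Matrix

**The completion estimator** is designed for $\Theta_\infty$. Put $\zeta=(1-\vartheta^2)/4$. Let $L\ge1$ be the smallest integer such that
$$2s\kappa h\vartheta^{h-1}\le\zeta^2\quad\text{for all }h>L.\tag{2}$$
Then $L\le c\,\tau\log(2s\kappa\tau)$, whatever $D$, $T$ and $p$ may be.

Given $\delta\in(0,1)$, let $\xi=\log(4(L+1)D^2/\delta)$. If $N_{\le L}<\xi$, we return $0$. Otherwise, for $h\le L$ and $(i,j)\in\mathcal C_h$, we compute
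$$\widehat\Gamma_h(i,j)=\frac{\sum_t\pi_{t+h,i}\pi_{t,j}Y_{t+h,i}Y_{t,j}}{N_h(i,j)}-\mathbf 1_{\{h=0\}}\omega^2,\qquad \mathrm{err}=8\gamma\sqrt{\xi/N_{\le L}}.$$

The algorithm maintains approximations $g_0,\dots,g_{2L+1}$ of the full matrices $\Gamma_h$, and an error radius $r$. We index $g$ by pairs of nodes in the same way as $\Gamma$, using transposition for negative lags. Start from $g=0$ and $r=\sigma_{\max}^2/(1-\vartheta^2)$, and repeat the following steps.

1. Find $M\in\Theta_\infty$ such that $\|P_1(Mg_0-g_1)\|_{\max}\le2r$. If $\zeta r<\mathrm{err}$, return $\widehat\theta=M$.
2. Set $g_h^+=\widehat\Gamma_h$ on $\mathcal C_h$ for $h\le L$, and $g_h^+=M^hg_0$ for $L<h\le2L+1$.
3. For each $h\le L$ and $(i,j)\notin\mathcal C_h$, put $u=(h,i)$ and $v=(0,j)$. Let $S$ consist of their common ancestors at times $\ge-L$, together with all nodes at time $-L-1$. Step 2 has defined the vectors $k_u=(g^+(u,x))_{x\in S}$ and $k_v=(g^+(v,x))_{x\in S}$. With $g_S=(g(x,y))_{x,y\in S}$, solve
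$$\begin{aligned}z^+&=\max\{a'k_v:\ \|a\|_1\le\vartheta,\ \|g_S'a-k_u\|_\infty\le(\vartheta+\zeta)r\},\\ z^-&=\min\{b'k_u:\ \|b\|_1\le\vartheta,\ \|g_Sb-k_v\|_\infty\le(\vartheta+\zeta)r\},\end{aligned}$$
and set $g_h^+(i,j)=(z^++z^-)/2$.
4. Replace $g$ with $g^+$ and $r$ with $(1-2\zeta)r$.

If a program is infeasible, we return $0$. There are $O(\tau\log 2T)$ rounds. Each solves $O(LD^2)$ linear programs of size polynomial in $LD$.

**The likelihood estimator** $\widehat\theta^{\rm ML}$ treats the recorded positions as fixed and maximizes the Gaussian density of the readings over the admissible pairs $(\theta,\Sigma)$. It uses no information about the policy.

## 3 Lower and Upper Bounds on the Estimation Error

The letter $c$ stands for a universal positive constant, whose value may vary.

### 3.1 Main Theorems

We begin with the structural result. For two models $(\theta_1,\Sigma_1)$ and $(\theta_2,\Sigma_2)$ on the same network, write $E_h=\Gamma_h^{(1)}-\Gamma_h^{(2)}$.

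**Theorem 1 (Comparison inequality).** *Assume that $|\theta_1|$ and $|\theta_2|$ have spectral radius less than one. For $h\ge0$, let $e_h=|P_hE_h|$ and $e_{-h}=e_h'$. Then, entrywise and for all $h\ge0$,*
$$|E_h|\le\sum_{a,b\ge0}|\theta_1|^a\,e_{h-a+b}\,(|\theta_2|')^b.\tag{3}$$
*In particular, two such models with the same causal covariances are equal.*

*Proof.* We regress one of two incomparable nodes on their common ancestors under the first model, and the other node under the second model. This gives an exact linear recursion for $E$, which is a contraction. See Appendix A. ∎

The assumption holds for every stable nonnegative matrix. No genericity or rank condition is involved.

To describe how quickly random walks cover the network, let $t_*\le\infty$ be the first time at which all entries of $Q^t$ are at least $1/(2D)$. Define the return count
$$R=\max_j\sum_{t=0}^{\min(T,t_*)}Q^t(j,j).$$
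For lazy walks, $R=O(1)$ on expanders and $R=O(\log D)$ on a two-dimensional torus.

**Theorem 2 (Error upper bound for timetables).** *For every $\theta\in\Theta_\infty$ and every timetable, the completion estimator satisfies, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta\|_\infty\le c\,\frac{\sigma_{\max}^2+\omega^2}{(1-\vartheta)^3\sigma_{\min}^2}\;s\,\sqrt{\frac{\log(2LD/\delta)}{N_{\le L}}}.$$
*Under random-walk sampling, $N_{\le L}\ge\chi^LpT/64$ with probability at least $1-\delta$, provided that*
$$pT\ge c\,\chi^{-L}(R+L)\log(2LD/\delta).\tag{4}$$

*Proof.* The two linear programs of Step 3 trap each missing covariance in an interval that shrinks geometrically. See Appendix B. ∎

We now let the motion depend on the data.

**Theorem 3 (Error upper bound under feedback).** *Assume that every edge of $G$ can be traveled in both directions. Let the parameter class be $\Theta_{\rm abs}$, $\Theta_2$ or $\Theta_{\rm slow}$. For every $\theta$ in that class and every $\chi$-exploring policy, with probability at least $1-\delta$,*
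$$\frac1D\|\widehat\theta^{\rm ML}-\theta\|_F^2\le C\,\frac{\log(2T/\delta)}{N_{\le0}},$$
*where $C$ depends only on $(s,\chi,\vartheta,\sigma_{\min},\sigma_{\max},\omega)$.*

*Proof.* After each visit, a sensor has a fixed chance of following a short walk that separates two given models. This bounds their Hellinger affinity, whatever the policy. See Appendix C. ∎

Our lower bound also covers sensors that are steered deliberately or that jump across the network.

**Theorem 4 (Error lower bound).** *Fix $K\ge30$ vertex-disjoint edges, none of them a loop. Suppose that $\Theta$ contains all matrices supported on these edges with entries in $[-\vartheta,\vartheta]$. For every policy recording at most $pDT$ values,*
$$\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\left[\|\widehat\theta-\theta\|_\infty\ge\min\Big\{\vartheta,\ c\,\nu\sqrt{\tfrac{K\log K}{pDT}}\Big\}\right]\ge\frac12,$$
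$$\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\left[\|\widehat\theta-\theta\|_F^2\ge cK\min\Big\{\vartheta^2,\ \tfrac{\nu^2K}{pDT}\Big\}\right]\ge\frac12.$$
*This holds even if $\Sigma=\sigma_{\min}^2I$ is known.*

*Proof.* We put random signs on the edges and show that their posterior remains a product measure. See Appendix D. ∎

### 3.2 Influence of the Problem Parameters

**The budget, the dimension and the noise.** In a connected network with $D\ge2$, a maximal matching has $K\ge D/(4s)$ edges. Hence, for $D\ge120s$ and under (4), Theorems 2 and 4 identify the minimax error over $\Theta_\infty$ as
$$\min\Big\{1,\ \nu\sqrt{\frac{\log D}{pT}}\Big\},$$
up to factors depending only on $(s,\chi,\vartheta,\kappa)$. Undirected wandering is therefore as good as the best adaptive design, up to such factors. One sensor gives the rate $\nu\sqrt{D\log D/T}$. Independent sampling with the same average budget cannot beat $\nu D/\sqrt T$.

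**The policy.** It enters Theorem 3 only through $\chi$ and the observed number $N_{\le0}$. If every site receives a fixed fraction of $pT$ visits and $K$ is proportional to $D$, Theorems 3 and 4 match up to the logarithm. No mixing assumption on the sensors is needed.

**The degree and the stability margin.** We make no optimality claim for these. The first bound of Theorem 2 is polynomial in both, but a random walk can take time $\chi^{-L}$ to perform a given journey. The constant of Theorem 3 contains a similar exponential factor.

### 3.3 Extension to VAR Processes of Higher Order

Identifiability extends to $X_t=\sum_{k=1}^{q}\theta_kX_{t-k}+\varepsilon_t$, when $\theta_k$ is supported on $\mathcal C_k$ and $\sum_k|\theta_k|$ has spectral radius less than one. Indeed, each variable is still a combination of its own innovation and of variables at strict ancestors. Lemma 1(i) and the contraction of Appendix A then apply, with weights built from $\sum_k|\theta_k|$. The causal covariances thus determine the law of the process. We do not study rates in this setting.

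## 4 Counterexamples

### 4.1 Return of the Slow Rate

The gain disappears if the sensors cannot follow an interaction, or if the innovations have unknown correlations.

**Proposition 5.** *For every timetable and every estimator, the worst-case probability over $\Theta_\infty$ of the following events is at least $1/4$.*

1. *For any edge $j\to i$ with $i\ne j$,*
$$\|\widehat\theta-\theta\|_\infty\ge\min\{\vartheta,\ c\,\nu\,(\mathbb EN_1(i,j))^{-1/2}\}.$$
2. *If $j\to i$ and $j'\to i$ with $i,j,j'$ distinct, and $\Sigma$ ranges over all covariance matrices with spectrum in $[\sigma^2/2,2\sigma^2]$,*
$$\|\widehat\theta-\theta\|_\infty\ge c\,\vartheta\min\{1,\ (\mathbb EN_0(j,j'))^{-1/2}\}.$$

The proof is in Appendix D. We have $\mathbb EN_1(i,j)\le p^2T$ for the sampling of [7], and also for independent uniform walkers that never use the edge $j\to i$. Random-walk sampling always gives $\mathbb EN_0(j,j')\le p^2T$.

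### 4.2 Loss of Identifiability

**Example 1 (Single steps are not enough).** Let $a=\vartheta/3$. Take two copies $k=1,2$ of four sites, with the following dynamics (innovations omitted):
$$z^k_{t+1}=az^k_t,\qquad x^k_{t+1}=az^k_t+ay^{3-k}_t,\qquad \bar x^k_{t+1}=az^k_t,\qquad y^k_{t+1}=a(x^k_t-\bar x^k_t)-\beta z^k_t.$$
Let $z^k$ have variance $V$, and let the other innovations have variance one. Then $y^k_{t+2}=a^2y_t^{3-k}-\beta z^k_{t+1}$, plus a noise independent of $z$. Consequently,
$$\operatorname{Cov}[x^k_{t+1},y^{3-k}_t]=a\operatorname{Cov}[z^k_t,y_t^{3-k}]+a\operatorname{Var}[y_t^{3-k}]=c_0-c_1\beta V+c_2\beta^2V,$$
where $c_0,c_1,c_2>0$ depend only on $a$. For large $V$, this vanishes at some $\beta\in(0,a)$.

Now change the sign of the second copy. This reverses the two coefficients linking the copies, but it preserves all variances and all lag-one covariances along edges. Both models belong to $\Theta_\infty$.

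**Example 2 (Stability is not enough).** On the complete graph with two sites and loops, take
$$\theta=\frac\alpha2\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad\Sigma=\sigma^2I.$$
Since $\theta^2=0$, the variances equal $\sigma^2(1+\alpha^2/2)$, while $\Gamma_1=\sigma^2\theta$ and $\Gamma_h=0$ for $h\ge2$. The stable models $(\alpha,\sigma^2)=(1/2,8)$ and $(4,1)$ therefore have the same causal covariances.

## 5 Conclusion and Perspectives

The quadratic cost of missing data comes from sampling different sites independently. When sensors follow the interactions and innovations are independent, the cost is linear, and this is optimal. Up to a logarithm, the same holds under unknown feedback with even coverage.

One identifiability question remains open. It concerns signed matrices with $2^{-1/4}\le\|\theta\|_2<1$ for which $|\theta|$ is unstable, when the sensors are less than three times faster than the disturbances. We have also not determined the sharp dependence on $s$ and $\vartheta$, nor given a polynomial-time estimator under feedback.

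## A Proof of the Comparison Inequality

Give each step $(t-1,j)\to(t,i)$ the weight $\theta_{ij}$, and each path the product of the weights of its steps. For a vector $w$ and a node $u=(t,i)$, write $w_u=w_i$.

### A.1 Regression on the Common Past

**Lemma 1.** *Assume that $|\theta|w\le\lambda w$ for a positive vector $w$ and some $\lambda<1$. Let $u,v$ be incomparable, and let $S$ be one of the following sets:*

- *(i) their common ancestors;*
- *(ii) for a time $t_0$ earlier than both, their common ancestors later than $t_0$, together with all nodes at time $t_0$.*

*For $x\in S$, let $b_u(x)$ be the total weight of the paths from $x$ to $u$ that meet $S$ only at $x$. Then*
$$\sum_{x\in S}|b_u(x)|w_x\le\lambda w_u,\qquad\Gamma(u,y)=\sum_{x\in S}b_u(x)\Gamma(x,y)\quad\text{for all }y\in S\cup\{v\}.$$

*Proof.* Starting from $X_u$, repeatedly substitute the VAR recursion into every variable whose node is outside $S$. At least one substitution occurs, since $u\notin S$. Give a term $aX_x$ the mass $|a|w_x$. A substitution multiplies this mass by at most $\lambda$, which proves the inequality. After $n$ rounds, the terms outside $S$ have mass at most $\lambda^nw_u$, so the expansion converges in $L^2$.

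The remainder $X_u-\sum_xb_u(x)X_x$ involves only innovations at nodes that are not ancestors of $v$. In case (ii), these nodes are also later than $t_0$. On the other hand, $X_y$ involves only innovations at ancestors of $v$ or, in case (ii), at times $\le t_0$. Since $\Sigma$ is diagonal, the remainder is uncorrelated with $X_y$. ∎

### A.2 The Contraction

*Proof of Theorem 1.* Choose $\lambda<1$ above both spectral radii. The vectors $w^{(k)}=\sum_n\lambda^{-n}|\theta_k|^n\mathbf 1$ satisfy $|\theta_k|w^{(k)}\le\lambda w^{(k)}$.

Let $E(u,v)=\Gamma^{(1)}(u,v)-\Gamma^{(2)}(u,v)$. Let $e(u,v)$ equal $|E(u,v)|$ for comparable nodes, and $0$ otherwise. Let $A_k(u,x)$ be the total absolute weight of the paths from $x$ to $u$ in model $k$, with $A_k(u,u)=1$. Inequality (3) says that $|E|\le\Phi$, where
$$\Phi(u,v)=\sum_{x,y}A_1(u,x)\,e(x,y)\,A_2(v,y).\tag{5}$$
This is immediate for comparable nodes.

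For incomparable $u,v$, let $S$ be the set of common ancestors. Write $a=b_u$ for the coefficients of Lemma 1 in model 1, and $b=b_v$ for those in model 2. We claim that
$$E(u,v)=a'E(S,v)+E(u,S)b-a'E(S,S)b.\tag{6}$$
All sums converge absolutely. By Lemma 1, the three terms on the right, with their signs, equal
$$\Gamma^{(1)}(u,v)-a'\Gamma^{(2)}(S,v),\qquad\Gamma^{(1)}(u,S)b-\Gamma^{(2)}(u,v),\qquad a'\Gamma^{(2)}(S,v)-\Gamma^{(1)}(u,S)b.$$
Adding them gives (6).

Every ancestor of a node of $S$ is in $S$. Cutting paths at their last node in $S$ therefore gives
$$\sum_{z\in S}|a(z)|A_1(z,x)\le A_1(u,x)\mathbf 1_{\{x\in S\}},$$
and likewise for $b$. It follows that
$$|a|'e(S,v)+e(u,S)|b|+|a|'\Phi(S,S)|b|\le\Phi(u,v).\tag{7}$$
Indeed, the three terms are bounded by the parts of (5) indexed by $S\times\{v\}$, $\{u\}\times S$ and $S\times S$. These index sets are disjoint.

Let $Z=(|E|-\Phi)_+$. It vanishes on comparable pairs. On the other pairs, (6) and (7) give $Z(u,v)\le|a|'Z(S,S)|b|$. By Lemma 1, the finite number $z=\sup_{u,v}Z(u,v)/(w^{(1)}_uw^{(2)}_v)$ satisfies $z\le\lambda^2z$. Thus $Z=0$.

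If the causal covariances agree, then all the $\Gamma_h$ agree. So do $\theta=\Gamma_1\Gamma_0^{-1}$ and $\Sigma=\Gamma_0-\theta\Gamma_0\theta'$. ∎

## B Proof of the Convergence Rate for Timetables

We control the empirical covariances (Lemma 2), analyze the algorithm deterministically (Lemma 3), and count the journeys of the random walks (Lemma 4).

### B.1 Gaussian Concentration

**Lemma 2.** *Condition on a timetable with $N_{\le L}\ge\xi$. With probability at least $1-\delta$, we have $|\widehat\Gamma_h(i,j)-\Gamma_h(i,j)|\le\mathrm{err}$ for all $h\le L$ and $(i,j)\in\mathcal C_h$.*

*Proof.* Every row of $\theta^n$ has Euclidean norm at most $\vartheta^n$. In the expansion
$$\sum_ta_tX_{t,i}=\sum_{n\ge0}\sum_ta_t(\theta^n\varepsilon_{t-n})_i,$$
the $n$-th term therefore has standard deviation at most $\vartheta^n\sigma_{\max}\|a\|_2$. Hence the readings of one site at distinct times have a covariance matrix of norm at most $\gamma$.

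Let $U$ and $V$ list $Y_{t+h,i}$ and $Y_{t,j}$ over the $n=N_h(i,j)$ relevant times. The vectors $U\pm V$ have covariance norm at most $4\gamma$, and $4U'V=\|U+V\|_2^2-\|U-V\|_2^2$. By Lemma 7, with probability at least $1-4e^{-\xi}$,
$$|U'V-\mathbb EU'V|\le4\gamma(\sqrt{n\xi}+\xi)\le8\gamma\sqrt{n\xi}.$$
The estimator is unbiased, so a union bound over at most $(L+1)D^2$ entries concludes. ∎

### B.2 Behavior of the Completion Algorithm

**Lemma 3.** *On the event of Lemma 2, all the programs are feasible and*
$$\|\widehat\theta-\theta\|_\infty\le\frac{4s\,\mathrm{err}}{\zeta\sigma_{\min}^2}.$$

*Proof.* We show that $\max_h\|g_h-\Gamma_h\|_{\max}\le r$ at the start of each round. This holds initially, because all variances are at most $\sigma_{\max}^2/(1-\vartheta^2)$.

*Step 1.* The matrix $\theta$ is feasible. For any feasible $M$, the entries of
$$(M-\theta)\Gamma_0=M(\Gamma_0-g_0)+(Mg_0-g_1)+(g_1-\Gamma_1)$$
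on $\mathcal C_1$ are at most $4r$ in absolute value. Row $i$ of $M-\theta$ is supported on the at most $s$ in-neighbors of $i$. The corresponding principal submatrix of $\Gamma_0$ is at least $\sigma_{\min}^2I$. Thus
$$\|M-\theta\|_\infty\le4sr/\sigma_{\min}^2.\tag{8}$$
If the algorithm stops, this is the announced bound. Otherwise, $\mathrm{err}\le\zeta r$.

*Step 2.* The empirical entries have error at most $\zeta r$. For $h>L$, write $M^hg_0-\Gamma_h=M^h(g_0-\Gamma_0)+(M^h-\theta^h)\Gamma_0$. By (8) and (2),
$$\|M^hg_0-\Gamma_h\|_{\max}\le\vartheta^hr+h\vartheta^{h-1}\frac{s\kappa r}{\zeta}\le\zeta r.$$

*Step 3.* The vectors $k_u$ and $k_v$ are accurate within $\zeta r$. Lemma 1(ii), with $w=\mathbf 1$ and $\lambda=\vartheta$, shows that $b_u$ is feasible for the first program and $b_v$ for the second. It also gives
$$z^+\ge\Gamma(u,v)-\zeta r,\qquad z^-\le\Gamma(u,v)+\zeta r.$$
For feasible $a$ and $b$, both $a'k_v$ and $b'k_u$ lie within $\vartheta(\vartheta+\zeta)r$ of $a'g_Sb$. Hence $z^+-z^-\le2\vartheta(\vartheta+\zeta)r$. Together, these inequalities yield
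$$\Big|\frac{z^++z^-}2-\Gamma(u,v)\Big|\le\zeta r+\vartheta(\vartheta+\zeta)r\le(\vartheta^2+2\zeta)r=(1-2\zeta)r.$$
Since $\zeta\le1-2\zeta$, the induction is complete. ∎

Lemmas 2 and 3 give the first claim of Theorem 2 when $N_{\le L}\ge\xi$. Otherwise $\widehat\theta=0$, and the claimed bound exceeds one if $c$ is large enough.

### B.3 Discrete Concentration

**Lemma 4.** *Under random-walk sampling, if $T\ge2L$, $h\le L$ and $(i,j)\in\mathcal C_h$, then*
$$\mathbb P\Big[N_h(i,j)\le\frac{\chi^LpT}{64}\Big]\le\exp\Big(-\frac{\chi^LpT}{128(R+2L)}\Big).$$

*Proof.* Say that a sensor *covers* time $t$ if it is at $j$ at time $t$ and at $i$ at time $t+h$. Split $[T-h]$ into consecutive blocks of length $t_*+L$, the last one possibly shorter. Let $\mathcal T$ be the union of the odd-numbered blocks, so that $|\mathcal T|\ge T/4$.

Fix a subset $F$ of one block, and let $Z$ count the times of $F$ covered by one sensor. Suppose first that the sensor starts the block from the uniform law. Then $\mathbb EZ\ge\chi^L|F|/D$. Given that it covers $t$, it covers at most $L$ times in $[t,t+h)$. By the strong Markov property, it then visits $j$ at most $R+L$ times on average in the rest of the block. Therefore $\mathbb EZ^2\le2(R+2L)\mathbb EZ$. With $\lambda=1/(2R+4L)$, we obtain
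$$\mathbb E[1-e^{-\lambda Z}]\ge\lambda\mathbb EZ-\tfrac12\lambda^2\mathbb EZ^2\ge\tfrac12\lambda\mathbb EZ.$$

Given the trajectory up to $h$ steps after the previous odd block, the law at the start of the current odd block dominates half the uniform law. Conditioning block by block, we get for every $F\subset\mathcal T$
$$\mathbb Ee^{-\lambda Z}\le\exp\big(-\lambda\chi^L|F|/(4D)\big).$$

Now reveal the sensors one at a time. Let $F_k\subset\mathcal T$ be the times not covered by sensors $1,\dots,k-1$. Let $Z_k$ count those that sensor $k$ covers. Then $N_h(i,j)\ge\sum_kZ_k$, and
$$\mathbb E\exp\Big(\lambda\sum_{k=1}^m\Big(\frac{\chi^L|F_k|}{4D}-Z_k\Big)\Big)\le1.$$
Put $\mu=\chi^Lp|\mathcal T|/16$. If $\sum_kZ_k\le\mu$, then every $|F_k|$ is at least $|\mathcal T|/2$, and the exponent is at least $\lambda\mu$. Markov's inequality concludes. ∎

A union bound and condition (4) complete the proof of Theorem 2.

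## C Proof of the Convergence Rate under Feedback

### C.1 Overview

In this appendix, $C$ denotes constants depending only on the parameters listed in Theorem 3. All three classes satisfy $\|\theta\|_2\le\vartheta$. The spectral density of $Y$ is
$$(I-z\theta)^{-1}\Sigma(I-\bar z\theta')^{-1}+\omega^2I,\qquad|z|=1.$$
Its eigenvalues lie in $[\sigma_{\min}^2/4,\gamma]$, and it is $C$-Lipschitz in $(\theta,\Sigma)$ for the spectral norm. The covariance matrix of any finite family of distinct $Y_{t,i}$ inherits both properties.

The density of the data is the product of the policy kernels and of the Gaussian density of the readings. Likelihood ratios thus do not involve the policy. For the same reason, conditioning $(X,\eta)$ on $\mathcal H_t$ amounts to Gaussian conditioning on the recorded values at fixed positions.

Fix two admissible models, and set
$$H=\theta_1-\theta_2,\qquad F_h^{(k)}=E_h-E_{h+1}\theta_k',\qquad f_n=\max_{k=1,2}\ \max_{0\le h\le n}\|P_hF_h^{(k)}\|_F.$$
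We show that $f_n$ controls $H$ (Lemma 5), and that an exploring sensor detects $f_n$ whatever its history (Lemma 6). A covering argument then concludes.

### C.2 From Causal Covariances to the Transition Matrix

**Lemma 5.** *There is an integer $h_0\le C$ such that $\|H\|_F\le Cf_{h_0}$.*

*Proof.* All norms without a subscript are Frobenius norms. Write $F_h=F_h^{(2)}$ and $f=\sup_nf_n<\infty$. The identity $\Gamma_h-\Gamma_{h+1}\theta'=\theta^h\Sigma$ gives
$$F_h=\theta_1^h\Sigma_1-\theta_2^h\Sigma_2+\theta_1^{h+1}\Gamma_0^{(1)}H'.\tag{9}$$
We first prove that $\|H\|\le Cf$ in each class.

*The class $\Theta_{\rm abs}$.* Concatenation of walks shows that
$$P_hE_h=P_hF_h+P_h\big((P_{h+1}E_{h+1})\theta_2'\big).$$
Hence $\sup_h\|P_hE_h\|\le\tau f$, and Theorem 1 gives $\|E_h\|\le\tau^3f$. We conclude with the identity $H\Gamma_0^{(1)}=E_1-\theta_2E_0$.

*An energy inequality.* For the other two classes, define
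$$W_h^{(k)}=H\theta_k^{h-1}\Sigma_k,\qquad w_k=\sum_{h\ge1}\vartheta^h\|W_h^{(k)}\|,\qquad U_h=F_h-P_hF_h.$$
By (9), $W_h^{(2)}=F_h-\theta_1F_{h-1}$. Also by (9), $U_0$ is the off-diagonal part of
$$\theta_1\Gamma_0^{(1)}H'=\sum_{h\ge1}\theta_1^h\,(W_h^{(1)})',$$
so $\|U_0\|\le w_1$. The matrix
$$Z_h=\theta_1U_{h-1}-U_h=P_hF_h-\theta_1P_{h-1}F_{h-1}-W_h^{(2)}$$
is supported on $\mathcal C_h$, where $U_h$ vanishes. Therefore $\|U_h\|^2+\|Z_h\|^2\le\vartheta^2\|U_{h-1}\|^2$. Telescoping, we obtain
$$\sum_{h\ge1}\vartheta^{-2h}\|Z_h\|^2\le w_1^2,\qquad\text{while}\qquad\|W_h^{(2)}\|\le\|Z_h\|+2f.\tag{10}$$

*The class $\Theta_2$.* By (10) and Cauchy-Schwarz, $w_2\le\rho w_1+2\tau f$, where $\rho^2=\vartheta^4/(1-\vartheta^4)<1$.

*The class $\Theta_{\rm slow}$.* The matrix $W_2^{(2)}=F_2-\theta_1F_1$ is supported on pairs at distance at most $2$. These pairs belong to $\mathcal C_2$. On them, $\theta_1F_1$ only involves entries of $F_1$ at distance at most $3$, which belong to $\mathcal C_1$. Hence $\|W_2^{(2)}\|\le2f$, and for $h\ge2$,
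$$\|W_h^{(2)}\|=\|W_2^{(2)}\Sigma_2^{-1}\theta_2^{h-2}\Sigma_2\|\le2\kappa f.$$
Moreover, (10) gives $\|W_1^{(2)}\|\le\vartheta w_1+2f$. Thus $w_2\le\rho w_1+2\kappa\tau f$, now with $\rho=\vartheta^2<1$.

In both cases, exchanging the models gives the same inequality with $w_1$ and $w_2$ exchanged. It follows that $\vartheta\sigma_{\min}^2\|H\|\le w_1\le Cf$.

*Truncation.* The diagonal of (9) at $h=0$ now gives $\|\Sigma_1-\Sigma_2\|\le Cf$. Then (9) and its symmetric version give $\|F_h^{(k)}\|\le C(h+1)\vartheta^hf$. This is at most $f/2$ for all $h$ larger than some $h_0\le C$. Hence $f=f_{h_0}$. ∎

### C.3 Upper Bound on the Hellinger Affinity

Let $\Lambda_t$ be the likelihood ratio of model 2 to model 1 on $\mathcal H_t$.

**Lemma 6.** *There are an integer $\ell\le C$ and deterministic numbers $x_j\ge0$, with $\sum_jx_j\ge\|H\|_F^2/C$, such that for $1\le t\le T-\ell$,*
$$\mathbb E_1\Big[\sqrt{\Lambda_{t+\ell}/\Lambda_t}\ \Big|\ \mathcal H_t\Big]\le\exp\Big(-\sum_j\pi_{t,j}x_j\Big).$$

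*Proof.* We work conditionally on $\mathcal H_t$.

*Conditional covariances.* In model $k$, the vector $X_t$ is Gaussian with covariance $\Gamma_0^{(k)}-B_k$, where $0\preceq B_k\preceq\Gamma_0^{(k)}\preceq\gamma I$. Future innovations and noises are unaffected by the conditioning. The conditional covariances of $X_{t+a}$ and $X_{t+b}$ in the two models thus differ by
$$\widetilde E_{a,b}=E_{a-b}-\theta_1^aB_1\theta_1'^b+\theta_2^aB_2\theta_2'^b\qquad(a\ge b\ge0).$$
For an even integer $n\ge2$, we deduce
$$\widetilde E_{n+h,n}-\widetilde E_{n+h,n-1}\theta_k'=F_h^{(k)}-\theta_{3-k}^{n+h}B_{3-k}(\theta_{3-k}')^{n-1}H'.\tag{11}$$
Entry $(i,j)$ of the last term is at most $\gamma\vartheta^n\|H_{j,\cdot}\|_2$ in absolute value.

Let $\phi_j$ be the largest $|F_h^{(k)}(i,j)|$ over $k\in\{1,2\}$, $h\le h_0$ and $i$ with $(i,j)\in\mathcal C_h$. Put
$$\psi_j=\frac{(\phi_j-\gamma\vartheta^n\|H_{j,\cdot}\|_2)_+}{1+s}.$$
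Each column of $\mathcal C_h$ has at most $s^h$ elements. Lemma 5 therefore gives $\|\phi\|_2\ge s^{-h_0/2}f_{h_0}\ge\|H\|_F/C$. We can thus choose $n\le C$ such that $\|\psi\|_2\ge\|H\|_F/C$. Set $\ell=n+h_0$.

*An informative walk from each site.* Let $(k,h,i)$ attain $\phi_j$. By (11), one of the entries
$$\widetilde E_{n+h,n}(i,j)\qquad\text{or}\qquad\widetilde E_{n+h,n-1}(i,j'),\quad j'\text{ a neighbor of }j,$$
has absolute value at least $\psi_j$. Select such an entry. In the first case, let $j'$ be any neighbor of $j$.

Consider the walk that starts from $j$ at time $t$, oscillates between $j$ and $j'$ for $n$ steps, and then reaches $i$ in $h$ steps. Extend it arbitrarily to length $\ell$. It visits both nodes of the selected entry. A given ordered pair of nodes is selected by at most $s$ sites $j$. Note also that $\psi_j\le\gamma$, because both conditional covariance matrices lie between $0$ and $\gamma I$.

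*Splitting the policy.* Choose one sensor at each occupied site. Give it $\ell$ independent coins, each showing heads with probability $\chi$. Let $q$ be the law that the policy prescribes for its current move.

As long as its coins show heads, the sensor follows its informative walk. At the first tail, it draws its move from $(q-\chi\delta_e)/(1-\chi)$, where $\delta_e$ is the point mass on the next edge of that walk. Afterwards it uses $q$.

Given the past data and coins, the moves are still independent with laws $q$. The law of the data is therefore unchanged in both models. Adding the coins to the data does not change the likelihood ratio either.

Let $J$ be the set of occupied sites whose coins all show heads. It is independent of $(X,\eta)$, and it contains each occupied site independently with probability $\chi^\ell$. Given $J$, the readings after time $t$ along the walks of $J$ form a Gaussian vector. Its covariance matrices $V_1,V_2\preceq\gamma I$ satisfy
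$$\|V_1-V_2\|_F^2\ge\frac1s\sum_{j\in J}\psi_j^2.$$

The expectation in the statement is a Hellinger affinity. It can only increase if we keep just $J$ and this vector. By Lemma 8, it is at most
$$\prod_{j:\pi_{t,j}=1}\Big(1-\chi^\ell+\chi^\ell e^{-\psi_j^2/(16s\gamma^2)}\Big).$$
Since $1-e^{-y}\ge y/2$ on $[0,1]$, we may take $x_j=\chi^\ell\psi_j^2/(32s\gamma^2)$. ∎

### C.4 Behavior of the Likelihood Estimator

*Proof of Theorem 3.* Let model 1 be the true one. The process $\sqrt{\Lambda_t}$ is a supermartingale. Iterating Lemma 6 along a residue class $a$ modulo $\ell$ gives
$$\mathbb E_1\Big[\sqrt{\Lambda_T}\,\exp\Big(\sum_{t\equiv a,\ t\le T-\ell}\ \sum_j\pi_{t,j}x_j\Big)\Big]\le1.$$
We average over $a$ and use the convexity of the exponential:
$$\mathbb E_1\Big[\sqrt{\Lambda_T}\,\exp\big((N_{\le0}-\ell)_+\|H\|_F^2/C\big)\Big]\le1.$$

The admissible parameters form a bounded subset of a space of dimension at most $(s+1)D$, equipped with the norm $\|\theta\|_2+\|\Sigma\|_2$. This subset contains a $1/T$-net of size at most $(CT)^{(s+1)D}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every model 2 in the net satisfies
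$$(N_{\le0}-\ell)_+\|H\|_F^2\le C\Big(CD\log(2T/\delta)-\tfrac12\log\Lambda_T\Big).\tag{12}$$

By Lemma 7, with probability at least $1-\delta/2$, the squares of all $DT$ potential readings sum to at most $C(DT+\log(2/\delta))$. On this event, the spectral bounds of Section C.1 show that the log-likelihood is Lipschitz with constant $C(DT+\log(2/\delta))$.

The maximizer has likelihood ratio at least one. Its nearest net point therefore has $\log\Lambda_T\ge-C(D+\log(2/\delta))$. Using (12) and $\|H\|_F^2\le4D$, we obtain for this point
$$N_{\le0}\|H\|_F^2\le CD\log(2T/\delta).$$
Finally, $\|\widehat\theta^{\rm ML}-\theta_2\|_F^2\le D/T^2$ and $N_{\le0}\le T$. The triangle inequality concludes. ∎

## D Proof of the Minimax Lower Bounds

### D.1 Adaptive Policies

*Proof of Theorem 4.* Write $\sigma=\sigma_{\min}$, and let $j_k\to i_k$ be the $K$ edges. Set $\theta_{i_kj_k}=r\epsilon_k$, with $r\le\vartheta$ and independent uniform signs $\epsilon_k$. All other entries are zero.

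Given the signs, the pairs $(Y_{t,j_k},Y_{t+1,i_k})$ are independent of each other and of all other readings. Their marginals do not depend on the signs. The likelihood thus factorizes over $k$, and the signs are independent given the data.

Let $\ell_k$ be the log-likelihood ratio of the true value of $\epsilon_k$ against its opposite. A pair contributes to $\ell_k$ only if both its entries are recorded. Given its first entry $y$, the second is Gaussian with mean $\epsilon_kry/\nu$ and variance at least $\sigma^2+\omega^2$. Its expected contribution is then at most $2r^2y^2/(\nu^2(\sigma^2+\omega^2))$.

The variable $Y_{t,j_k}$ has variance $\sigma^2+\omega^2$ and is independent of $\pi_{t,j_k}$. Summing over the budget, we get
$$\frac1K\sum_k\mathbb E\ell_k\le x,\qquad x=\frac{2r^2pDT}{\nu^2K}.$$
Next, $\mathbb E(\ell_k)_-\le\mathbb E(e^{-\ell_k}-1)_+$, which is a total variation distance. Pinsker's inequality gives $\mathbb E|\ell_k|\le\mathbb E\ell_k+\sqrt{2\mathbb E\ell_k}$. Hence, with probability at least $3/4$,
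$$\frac1K\sum_k|\ell_k|\le b,\qquad b=4(x+\sqrt{2x}).$$
This event depends only on the data.

Guess $\epsilon_k$ by the sign of $\widehat\theta_{i_kj_k}$. Given the data, the mistakes are independent, with probabilities at least $e^{-|\ell_k|}/2$. On the event above, Jensen's inequality shows that their expected number is at least $\mu=Ke^{-b}/2$. Each mistake causes an error of at least $r$ in one entry.

- If $x\le c\log K$ with $c$ small, then $\mu\ge\sqrt K/2$. Some mistake occurs with conditional probability at least $1-e^{-\mu}\ge2/3$.
- If $x\le c$ with $c$ small, then $\mu\ge K/3$. By Chernoff's bound, at least $K/6$ mistakes occur with conditional probability at least $1-e^{-K/24}\ge2/3$.

In each case we take the largest admissible $r$. Since $\frac34\cdot\frac23=\frac12$, both claims follow. ∎

### D.2 Two-Point Bounds

*Proof of Proposition 5.* For the first claim, compare the two matrices whose only nonzero entry is $\theta_{ij}=\pm r$. Since the timetable is independent of the readings, the previous computation bounds the Kullback-Leibler (KL) divergence by $2r^2\mathbb EN_1(i,j)/\nu^2$. Lemma 9 concludes.

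For the second claim, let $b=\vartheta/2$ and $0\le\rho\le1/2$. The nonzero coefficients are
$$\theta_{ij}=\frac b{1-\rho^2},\qquad\theta_{ij'}=-\frac{b\rho}{1-\rho^2}.$$
The matrix $\Sigma$ equals $\sigma^2I$, except that
$$\Sigma_{jj'}=\Sigma_{j'j}=\rho\sigma^2,\qquad\Sigma_{ii}=\sigma^2\Big(1-\frac{b^2}{1-\rho^2}\Big).$$
These parameters are admissible. The triples $(X_{t,j},X_{t,j'},X_{t+1,i})$ are independent, with covariance
$$\sigma^2\begin{pmatrix}1&\rho&b\\\rho&1&0\\b&0&1\end{pmatrix}\succeq\frac{\sigma^2}4I.$$

Compare this model with the one where $\rho=0$. A triple contributes at most $c\rho^2$ to the KL divergence. It contributes nothing unless both $j$ and $j'$ are read at time $t$. The total is thus at most $c\rho^2\mathbb EN_0(j,j')$, while the transition matrices differ by at least $b\rho$. Lemma 9 concludes. ∎

## E Useful Lemmas

**Lemma 7 (Gaussian norms).** *If $Z\sim\mathcal N(0,V)$ in $\mathbb R^n$ and $x>0$, then with probability at least $1-2e^{-x}$,*
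$$\big|\|Z\|_2^2-\operatorname{Tr}V\big|\le2\|V\|_2(\sqrt{nx}+x).$$

*Proof.* Diagonalize $V$ and apply [11, Lemma 1]. ∎

**Lemma 8 (Gaussian affinity).** *Two Gaussian densities $p_1,p_2$ with arbitrary means and covariances $0\prec V_1,V_2\preceq\gamma I$ satisfy*
$$\int\sqrt{p_1p_2}\le\exp\big(-\|V_1-V_2\|_F^2/(16\gamma^2)\big).$$

*Proof.* Let $V=(V_1+V_2)/2$ and $Z=V^{-1/2}(V_1-V_2)V^{-1/2}/2$. If $\Delta$ is the difference of the means, the integral equals $\det(I-Z^2)^{1/4}\exp(-\Delta'V^{-1}\Delta/8)$. This is at most $\exp(-\|Z\|_F^2/4)$, and $\|Z\|_F\ge\|V_1-V_2\|_F/(2\gamma)$. ∎

**Lemma 9 (Pinsker and Le Cam).** *The total variation distance is at most $\sqrt{\mathrm{KL}/2}$. If two parameters are $2r$ apart and their laws satisfy $\mathrm{KL}\le1/2$, then under one of them any given estimator errs by at least $r$ with probability at least $1/4$.*

*Proof.* See [6, Section 11.6] and [16, Theorem 2.2]. ∎

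## F Glossary

For a matrix $M$, we write $M'$ for its transpose, $\|M\|_2$ for its spectral norm, $\|M\|_F$ for its Frobenius norm, $\|M\|_\infty$ for its largest absolute row sum, and $\|M\|_{\max}$ for its largest absolute entry.

| Symbol | Meaning |
|---|---|
| $D$, $s$, $T$ | number of sites, degree bound, duration |
| $m=pD$, $\chi$ | number of sensors, minimal probability of taking an edge |
| $\mathcal C_h$, $P_h$ | pairs joined by a walk of $h$ steps, and the projection onto them |
| $N_h(i,j)$, $N_{\le L}$ | number of joint readings, and its minimum over causal pairs up to lag $L$ |
| $\Gamma_h$, $E_h$ | autocovariance, and its difference between two models |
| $\tau$, $\kappa$, $\gamma$, $\nu$ | memory length, variance ratio, spectral bound, noise factor |
| $R$ | return count of the random walk |
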